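# Fading Laws That Admit Optimal Opportunistic Scheduling with Flow-Level Dynamics and a Common Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Downloads that arrive over time and share one deadline have an asymptotically optimal online scheduler if the capacity region is replaced by its polymatroid outer bound. That bound is exact only for ON/OFF channels. We determine when an optimal online policy exists on the true capacity region, assuming i.i.d. channels with finite mean rate, time scale separation, and no bound on the number of users. Such a policy exists exactly when the rate takes at most two values, has a Fréchet law, or lies on a geometric progression and satisfies a system of inequalities that discretizes the Fréchet law. In the first case, serving the best channel and breaking ties by least laxity is optimal. In the other two, a MaxWeight rule with an exponent matched to the law is optimal. For every other law, including Rayleigh fading and every finite law with three or more rates, there are two schedulable instances that no online policy can both complete.

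## I. Introduction

An opportunistic scheduler must weigh the quality of each channel against the needs of its user. At the packet level, MaxWeight rules, which multiply the rate by a power of the backlog, are throughput optimal [2]. Exact optimality is rarer. Serving the longest connected queue minimizes delay for symmetric ON/OFF channels [3], whereas results for multi-rate channels are typically asymptotic, as in the large-deviations analysis of [4].

At the flow level, Wu, Zhang, and Liu [1] considered files that arrive over time and are all due at the same moment. They showed that their Less-Laxity-Higher-Possible-Rate (L²HPR) policy completes every schedulable instance in the limit of short slots. Their theorem uses the polymatroid outer bound of Sadiq and de Veciana [5], and the rates assigned by L²HPR are achievable only if the channel has a single nonzero rate. Later work [6] treats general channels, with optimality in a large-system limit. This leaves the following question: *for which fading laws does an optimal online policy exist on the true capacity region?*

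Machine scheduling supplies two positive cases. The polymatroid model is preemptive scheduling on uniform machines, where L²HPR corresponds to the level algorithm of Horvath, Lam, and Sethi [7]. On identical machines, Hong and Leung [8] gave an optimal online algorithm for one deadline and showed that none exists for two. For power-law speedup, Prasanna and Musicus [9] showed that parallel jobs merge into one job whose size is an $\ell_p$ norm. The capacity region of a Fréchet law is the positive part of an $\ell_p$ ball, so their idea also yields an optimal policy for that law.

In this paper, we answer the question for all i.i.d. laws with finite mean, under the time scale separation of [1], [5]. Besides the two cases above, optimal policies exist for every two-state law and for an infinite-dimensional family of laws on geometric progressions. We prove that there are no other cases, without assuming a density or any regularity of the tail. In particular, a law with all moments finite admits an optimal policy only if it has at most two values. To our knowledge, neither the additional cases nor the converse was known.

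## II. System Model

### A. Traffic and Channel Model

An instance consists of finitely many users with a common deadline $D$. User $i$ arrives at time $A_i\in[0,D)$ and reveals its file size $F_{i,0}$. The number of users is arbitrary and unknown to the base station (BS).

The instantaneous rates $R_i$ are independent copies of a random variable $R\ge0$ with $0<\mathbf ER<\infty$. We write
$$\Phi(z)=\Pr(R\le z),\qquad \Phi_-(z)=\Pr(R<z).$$

A *rule* for a set $S$ of users assigns to each channel state time shares $\pi_i\ge0$ with $\sum_{i\in S}\pi_i\le1$. Under time scale separation, it serves user $i$ at rate $\mathbf E[\pi_iR_i]$. These rate vectors form the capacity region $\mathcal C_S$. It is convex, and it is compact because the set of rules is weak\* compact. For weights $w\ge0$, let
$$h_S(w)=\max_{c\in\mathcal C_S}w\cdot c=\mathbf E\max_{i\in S}w_iR_i .$$
A *$w$-rule* is a rule that attains this maximum. Equivalently, whenever $\max_i w_iR_i>0$, it gives the whole channel to maximizers of $w_iR_i$, almost surely.

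The polymatroid bound keeps only the constraints with $w\in\{0,1\}^S$. For two users, one of its corners has $c_1=\mathbf ER$ and $c_1+c_2=\mathbf E\max(R_1,R_2)$. This corner is achievable only if $\Pr(0<R_1<R_2)=0$, that is, only for ON/OFF channels.

### B. Scheduling Process

Let $Q(t)=\{i:A_i\le t\}$, including completed users. A schedule is a measurable choice of $c(t)\in\mathcal C_{Q(t)}$, and the residual file sizes are
$$F_i(t)=\Big(F_{i,0}-\int_{A_i}^t c_i(t')\,dt'\Big)^+ .$$
The expected laxity of [1] is $D-t-F_i(t)/\mathbf ER$, so less laxity means a larger residual file.

An instance is *schedulable* if some schedule has $F(D)=0$. A policy is *online* if its rates before each time $t$ depend only on $\Phi$, $D$, and the requests that arrived before $t$. It is *optimal* if it completes every schedulable instance.

Every schedule satisfies, for every $w\ge0$,
$$w\cdot F(t)\ \ge\sum_{i\in Q(t)}w_iF_{i,0}-\int_0^t h_{Q(t')}(w)\,dt'. \tag{1}$$
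Equality holds if the schedule uses a $w$-rule at almost every time before $t$ and sends nothing to completed users. We prove optimality by finding, after the fact, one vector $w$ for which this happens.

## III. Optimal Policies in Identical-Deadline Systems

### A. Two-State and Fréchet-Type Laws

A law is *two-state* if $R\in\{a,b\}$ almost surely for some $0\le a<b$, with $p=\Pr(R=b)\in(0,1]$. This includes constant and ON/OFF channels.

Let $\mathcal G$ be the set of functions
$$G(z)=\prod_{l=1}^n\Phi(v_lz),\qquad n\ge0,\quad v_l>0 .$$
Such a $G$ is the distribution function of the best weighted rate among $n$ users with weights $1/v_l$.

**Definition 1 (Fréchet type).** Let $\beta>0$ and $\alpha=\beta+1$. A law is of *Fréchet type with exponent $\beta$* in either of the following cases.

a) $\Phi(z)=\exp(-(z/z_0)^{-\alpha})$ for some $z_0>0$.

b) $R$ takes its values among the points $z_k=z_0\lambda^k$, $k\in\mathbb Z$, where $z_0>0$ and $\lambda>1$. Moreover, there is a $\kappa>0$ such that every $G\in\mathcal G$ with at least one factor satisfies
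$$\kappa\sum_k z_k^{-\beta}G(z_k)\Phi(z_{k-1})\le \mathbf E[RG(R)]\le\kappa\sum_k z_k^{-\beta}G(z_k)\Phi(z_k). \tag{2}$$

A sufficient condition for (2) is the termwise one,
$$\kappa z_k^{-\alpha}\Phi(z_{k-1})\le\Pr(R=z_k)\le\kappa z_k^{-\alpha}\Phi(z_k)\quad\text{for all }k. \tag{3}$$
To construct solutions, put $y_k=\kappa z_k^{-\alpha}$, choose any numbers $\theta_k\in[(1-y_k)^+,\,1/(1+y_k)]$, and set $\Phi(z_k)=\prod_{j>k}\theta_j$. The family is therefore infinite-dimensional. The choice $\theta_k=e^{-y_k}$ gives a Fréchet variable rounded up to the progression.

The two cases can be treated together. In case a), let $\Gamma=(0,\infty)$ and $m(dz)=\alpha z_0^\alpha z^{-\alpha}dz$. In case b), let $\Gamma=\lambda^{\mathbb Z}$ and let $m$ have mass $\kappa z_k^{-\beta}$ at $z_k$. Then $R>0$ and $R_j/R_i\in\Gamma$ almost surely, and
$$\int f(sz)\,m(dz)=s^\beta\int f\,dm\qquad(s\in\Gamma,\ f\ge0). \tag{4}$$
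For every $G\in\mathcal G$ with at least one factor, we also have
$$\int G\Phi_-\,dm\le\mathbf E[RG(R)]\le\int G\Phi\,dm . \tag{5}$$
In case a), (5) holds with equality because $z\,d\Phi(z)=\Phi(z)\,m(dz)$.

### B. Design of the Policies

**Definition 2 (Matched MaxWeight).** For a Fréchet-type law with exponent $\beta$, the BS uses a $w(t)$-rule with $w_i(t)=F_i(t)^{1/\beta}$ while some file is incomplete. Otherwise it idles.

This is a rule of the kind studied in [2], [4], with the power dictated by the fading law. Its trajectories exist by a standard theorem [10, Ch. 2]: a differential inclusion whose right side is bounded and upper semicontinuous, with nonempty compact convex values, has an absolutely continuous solution for all time. After each arrival, apply this theorem to
$$\dot x\in-\operatorname*{arg\,max}_{c\in\mathcal C_{Q(t)}}\sum_i(x_i^+)^{1/\beta}c_i ,$$
and follow a solution until the next arrival or until $x^+=0$. Since $R>0$ almost surely, users of weight zero receive nothing. Hence no coordinate becomes negative and no completed user is served.

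**Definition 3 (Best-Rate-Least-Laxity, BR-LL).** For a two-state law, the BS serves the user with the least laxity among the uncompleted users with the highest instantaneous rate. Users with equal laxity are ranked in uniformly random order.

This is a best-rate policy [11] with a particular tie-breaking rule. With $k$ uncompleted users, rank $j$ receives rate $bp(1-p)^{j-1}$, and rank 1 receives an additional $a(1-p)^k$. For $a=0$, these are the L²HPR rates. Users with equal residual files remain equal. The rates therefore change only at finitely many arrivals, completions, and meetings of residual sizes.

### C. Optimality of the Policies

The analysis in [1] rests on the fact that L²HPR nearly preserves the order of the laxities. The next lemma extends that idea to a whole family of comparisons, one for each possible ratio of channel rates.

**Lemma 1.** *Consider a Fréchet-type law under matched MaxWeight. Let $i,j\in Q(t)$ and $s\in\Gamma$. If $F_i(t)\le s^\beta F_j(t)$, then the same inequality holds at all later times.*

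*Proof.* It suffices to show that $c_i\ge s^\beta c_j$ whenever $F_i>s^\beta F_j$. The absolutely continuous function $F_i-s^\beta F_j$ then cannot become positive.

Suppose therefore that $w_i>sw_j$. If $w_j=0$, then $c_j=0$ and we are done. Otherwise, let $G\in\mathcal G$ be the distribution function of $Z=\max_{l\ne i,j}w_lR_l$, with $Z=0$ if there are no other users.

User $i$ is the unique maximizer if $Z\le sw_jR_i$ and $R_j\le sR_i$. User $j$ can be a maximizer only if $Z\le w_jR_j$ and $R_i<R_j/s$. These two facts give the first and last lines below, and (5), (4), (5) give the middle ones:
$$
\begin{aligned}
c_i&\ge\mathbf E[R\,G(sw_jR)\,\Phi(sR)]\\
&\ge\int G(sw_jz)\,\Phi(sz)\,\Phi_-(z)\,m(dz)\\
&=s^\beta\int G(w_jz)\,\Phi_-(z/s)\,\Phi(z)\,m(dz)\\
&\ge s^\beta\,\mathbf E[R\,G(w_jR)\,\Phi_-(R/s)]\\
&\ge s^\beta c_j .
\end{aligned}
$$
The second use of (5) is valid because, on the support of $m$, the factor $\Phi_-(z/s)$ equals $\Phi(z/s)$ in case a) and $\Phi(z/(\lambda s))$ in case b). ∎

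**Theorem 1.** *For a Fréchet-type law with exponent $\beta$, matched MaxWeight minimizes $\sum_{i\in Q(t)}F_i(t)^{1+1/\beta}$ over all schedules, for every instance and every time $t$. In particular, it is optimal.*

*Proof.* Fix $t^*$ and put $w_i=F_i(t^*)^{1/\beta}$. Suppose that the policy serves user $j$ in some channel state at a time $t<t^*$. Then
$$F_i(t)\le(R_j/R_i)^\beta F_j(t)\quad\text{for all }i\in Q(t).$$
By Lemma 1, these inequalities still hold at $t^*$, so $j$ maximizes $w_iR_i$ over $Q(t)$. If the policy idles at $t$, then $w$ vanishes on $Q(t)$. Thus the policy has used a $w$-rule throughout $[0,t^*]$, and (1) holds with equality.

Any other schedule, with residual files $\tilde F$, therefore satisfies $w\cdot\tilde F(t^*)\ge w\cdot F(t^*)$. The vector $w$ is a positive multiple of the gradient of the convex function $\sum_ix_i^{1+1/\beta}$ at $F(t^*)$, which proves the claim. ∎

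**Theorem 2.** *For every two-state law, BR-LL is optimal.*

The proof again produces equality in (1). This time the weights are powers of $a/b$, assigned by tracing arrivals backward from the deadline. It is given in Appendix A.

Neither policy uses $D$. Each therefore minimizes the last completion time on every arrival sequence.

## IV. Nonexistence of Optimal Policies under All Other Laws

### A. Conflicts

Later arrivals change the proportion in which two earlier users can be served efficiently. If this change can go far enough in both directions, the BS cannot know which of the two to favor now.

For $\rho>0$, let $U(\rho)$ be the set of rate pairs $(u_1,u_2)$ that users 1 and 2 receive under some $w$-rule with $w=(1,\rho,w_3,\dots,w_n)$. Here $n\ge2$ and the positive weights $w_3,\dots,w_n$ are arbitrary.

**Definition 4 (Conflict).** A *conflict* consists of $0<\rho<\rho'$, $u\in U(\rho)$, and $u'\in U(\rho')$ such that
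$$\Pr(\rho R_2<R_1<\rho'R_2)>0\qquad\text{and}\qquad u_2u_1'>u_1u_2' .$$

**Lemma 2.** *Suppose that the law has a conflict. Then for every $D>0$ there are two schedulable instances and an $\varepsilon>0$ such that every online policy leaves at least $\varepsilon$ bits unsent on one of them. For randomized policies, the same holds in expectation.*

The proof is in Appendix B. It remains to identify the laws that have no conflict.

### B. Classification

**Lemma 3.** *A bounded law without conflicts is two-state.*

*Proof.* Suppose that the support contains points $0\le a_0<a_1<b$, where $b$ is its maximum. Choose
$$a_0/b<\rho<a_1/b<\rho'<v<1 .$$
The point $(a_1,b)$ lies in the support of $(R_1,R_2)$, so $\Pr(\rho R_2<R_1<\rho'R_2)>0$.

Let $u\in U(\rho)$ come from users 1 and 2 alone. The point $(a_0,b)$ shows that $u_2>0$. Let $u'\in U(\rho')$ come from a system with $N$ further users of weight $v$. Then
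$$u_1'\ge\mathbf E[R;\,R>vb]>0,\qquad u_2'\le b\,\Phi(\rho'b/v)^N .$$
The first bound does not depend on $N$, and the second tends to zero. For large $N$ we obtain a conflict. ∎

**Lemma 4.** *An unbounded law without conflicts is of Fréchet type with some exponent $\beta>0$, and $\mathbf ER^{\beta+1}=\infty$.*

The proof is in Appendix C. Adding many competitors first forces a power-law relation between weights and service rates. Sending the weight of one user to zero then produces the measure $m$ and the inequalities (5). The continuous case is related to the invariance property of random utility theory, under which the maximum is independent of the index attaining it [12]. We do not use those results.

**Theorem 3.** *In the model of Section II, an optimal online policy exists if and only if the fading law is two-state or of Fréchet type. For every other law, the conclusion of Lemma 2 holds. If all moments of $R$ are finite, an optimal online policy exists if and only if $R$ takes at most two values.*

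*Proof.* Theorems 1 and 2 give existence. Every other law has a conflict by Lemmas 3 and 4, so Lemma 2 applies. The same two lemmas show that a conflict-free law with all moments finite is two-state. ∎

The last statement covers all finite rate tables. It also covers Rayleigh, Rician, Nakagami, and lognormal fading, with linear or Shannon rates. Since $\varepsilon$ does not depend on the policy, asymptotic optimality as the slot length vanishes is excluded as well.

## V. Numerical Example

Three rates and four users already show the obstruction. Let $R$ be uniform on $\{0,1,2\}$ and let $D=222$. Users 1 and 2 arrive at time 0 with files of sizes 174 and 58. There are two continuations.

| | Instance I | Instance II |
|---|---|---|
| Later arrivals | one user at time 150, size 72 | two users at time 33, size 77 each |
| Weights $w$ | $(1,\frac13,3)$ | $(1,\frac23,\frac56,\frac56)$ |
| Rates before the later arrivals | $(1,\frac13)$ | $(\frac89,\frac59)$ |
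| Rates afterwards | $(\frac13,\frac19,1)$ | $\frac1{81}(62,17,33,33)$ |

In each column, the rates come from $w$-rules and complete every file exactly at $D$. By (1), every feasible schedule must then use a $w$-rule almost everywhere.

Consider the state $(R_1,R_2)=(1,2)$ before time 33, when the instances are indistinguishable. Instance I requires serving user 1, and Instance II requires serving user 2. Every online policy therefore fails on at least one of them.

## VI. Conclusion and Future Work

For i.i.d. fast fading with finite mean and a common deadline, knowledge of future arrivals is unnecessary exactly for two-state and Fréchet-type laws. Whenever any online policy is optimal, BR-LL or matched MaxWeight is optimal.

The discrete Fréchet-type laws are characterized by the infinite system (2). The simpler test (3) is proved only to be sufficient, and a shorter exact description would be useful. The classification also remains open for users with different fading laws, and for systems with a fixed bound on the number of users.

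## Appendix A: Proof of Theorem 2

Residual sizes are continuous, and equal ones remain equal. Hence, if $i,j\in Q(t)$ and $F_i(t)\le F_j(t)$, this inequality persists.

Suppose that BR-LL ends with $F(D)\ne0$. We show that the instance is not schedulable. Let $e_j$ be the completion time of user $j$, with $e_j=\infty$ if $F_j(D)>0$.

Let $S_1$ be the set of users with the largest residual file at $D$. Put $T_0=D$ and $T_1=\min_{i\in S_1}A_i$. Define recursively
$$S_{k+1}=\{j\notin S_1\cup\dots\cup S_k:\ e_j>T_k\},\qquad T_{k+1}=\min\big(\{T_k\}\cup\{A_j:j\in S_{k+1}\}\big).$$
Stop at the first $K$ with $T_{K+1}=T_K$. Give weight 1 to $S_1$, weight $(a/b)^{k-1}$ to $S_k$ for $2\le k\le K+1$, and weight 0 to all other users.

Before $T_K$, all arrived users have weight 0, so every rule is a $w$-rule. Now let $t\in(T_k,T_{k-1})$ with $1\le k\le K$. Three facts hold at time $t$.

1. Some user of $S_k$ has arrived, and no user of $S_1\cup\dots\cup S_{k-1}$ has.
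2. Every arrived $i\in S_k$ is uncompleted and has a strictly larger residual file than every arrived $j\notin S_k$. For $k=1$, this holds at $D$. For $k\ge2$, it holds at $T_{k-1}$, because $e_i>T_{k-1}\ge e_j$. By persistence of the order, it already holds at $t$.
3. Every arrived, uncompleted user outside $S_k$ belongs to $S_{k+1}$, because its completion time exceeds $t>T_k$.

Let $\omega$ be the weight of $S_k$. All other arrived users have weight at most $\omega a/b$. If an arrived user of $S_k$ has rate $b$, BR-LL serves such a user and attains the maximum weighted rate $\omega b$. Otherwise the maximum is $\omega a$. BR-LL then serves either a user of $S_{k+1}$ at rate $b$ or a user of $S_k$ at rate $a$, and both choices attain $\omega a$.

Thus (1) holds with equality at $D$. Its left side is positive, so every schedule leaves some file incomplete. ∎

## Appendix B: Proof of Lemma 2

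Let $r$ and $r'$ be the rate vectors of a $(1,\rho)$-rule and a $(1,\rho')$-rule for users 1 and 2 alone. Since $\Pr(\rho R_2<R_1<\rho'R_2)>0$, we have $r_1>r_1'$ and $r_2<r_2'$. Writing $\det(x,y)=x_1y_2-x_2y_1$, we get
$$\det(r,r')>0>\det(u,u'). \tag{6}$$
By continuity, for some $\theta\in(0,1)$ the nonzero, nonnegative vectors $\theta r+(1-\theta)u$ and $\theta r'+(1-\theta)u'$ are parallel. After scaling, there are positive $\tau,\sigma,\tau',\sigma'$ with
$$x:=\tau r+\sigma u=\tau'r'+\sigma'u',\qquad \tau+\sigma<D,\quad\tau'+\sigma'<D .$$
At least one of the pairs $(r,u)$ and $(r',u')$ is linearly independent. Otherwise $u$ and $u'$ would be nonnegative multiples of $r$ and $r'$, contradicting (6). Assume that it is $(r',u')$. In the other case, exchange primed and unprimed quantities in the next paragraph.

We now fill the remaining time. Add $N$ users of weight $1+\rho+\rho'$ to each of the systems defining $u$ and $u'$. Let $u_N$ and $u_N'$ be the resulting rate pairs of users 1 and 2 under $w$-rules. Either user receives data only when its rate strictly exceeds all $N$ new rates, which has probability at most $1/(N+1)$. Since $R$ is integrable, $u_N,u_N'\to0$. Hence
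$$x_N:=\tau r+\sigma u+(D-\tau-\sigma)u_N\to x .$$
By linear independence, for large $N$ the equation
$$x_N=\tau''r'+\sigma''u'+(D-\tau''-\sigma'')u_N'$$
has a solution $(\tau'',\sigma'')$ close to $(\tau',\sigma')$. Fix $N$ so that all three coefficients are positive.

In both instances, users 1 and 2 arrive at time 0 with file sizes $x_N$. In the first, the other users defining $u$ arrive at $\tau$, and the $N$ added users arrive at $\tau+\sigma$. Each user requests exactly what the three successive $w$-rules deliver to it by $D$. Empty requests are omitted. The second instance is built in the same way from $u'$, $\tau''$, and $\sigma''$, with weight vector $w'$.

Both instances are schedulable. By construction, any schedule for the first satisfies
$$w\cdot F(D)\ge\int_0^D\big[h_{Q(t)}(w)-w\cdot c(t)\big]\,dt ,$$
where the integrand is nonnegative. The same holds for the second with $w'$.

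An online policy uses the same rates on both instances before $t_0=\min(\tau,\tau'')$. In a state with $\rho R_2<R_1<\rho'R_2$, a rule loses at least $(1-\pi_1)(R_1-\rho R_2)$ under $w$ and at least $\pi_1(\rho'R_2-R_1)$ under $w'$. The two weighted residuals therefore sum to at least
$$t_0\,\mathbf E\big[\min(R_1-\rho R_2,\ \rho'R_2-R_1)^+\big]>0 .$$
Dividing by twice the largest weight gives $\varepsilon$. The bound on the sum holds for every outcome of the policy's randomization, and hence in expectation. ∎

## Appendix C: Proof of Lemma 4

Let $V$ be the positive part of the support of $R$, and let $\Sigma=\{y/y':y,y'\in V\}$. Let $\Gamma$ be the multiplicative group generated by $\Sigma$. Put $J(y)=\mathbf E[R;\,R\ge y]$. Since $R$ is unbounded, $J$ is positive, $\Sigma$ has arbitrarily small elements, and every vector in every $U(\rho)$ is strictly positive.

**Step 1: two inequalities.** If $s\in\Sigma$ and $\rho<s<\rho'$, then $\Pr(\rho R_2<R_1<\rho'R_2)>0$. Define
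$$\chi(s)=\sup\{u_2/u_1:\ u\in U(\rho),\ \rho<s\}.$$
As there are no conflicts, $0<\chi(s)\le u_2'/u_1'<\infty$ for all $u'\in U(\rho')$ with $\rho'>s$.

Fix $G\in\mathcal G$ and add users whose best weighted rate has distribution function $G$. Break ties in favor of user 2, then user 1. This gives
$$u_1=\mathbf E[R\,G(w_1R)\,\Phi_-(w_1R/w_2)],\qquad u_2=\mathbf E[R\,G(w_2R)\,\Phi(w_2R/w_1)],$$
and $u\in U(w_2/w_1)$ after rescaling the weights. Take $(w_1,w_2)=(1+\epsilon,s)$ and $(1,s+\epsilon)$, and let $\epsilon\downarrow0$. We obtain, respectively,
$$\mathbf E[R\,G(sR)\,\Phi_-(sR)]\le\chi(s)\,\mathbf E[R\,G(R)], \tag{7}$$
$$\mathbf E[R\,G(sR)\,\Phi(sR)]\ge\chi(s)\,\mathbf E[R\,G(R)\,\Phi_-(R/s)]. \tag{8}$$

**Step 2: $\chi$ is a power.** For $v>0$, let $\psi_N(v)=\mathbf E[R\,\Phi(vR)^N]$. Given $K$, choose $K'$ with $\Phi(vK')>\Phi(vK)$. The event $\{R\le K\}$ contributes at most $K\Phi(vK)^N$ to $\psi_N(v)$, whereas $\psi_N(v)\ge J(K')\Phi(vK')^N$. Its relative contribution thus vanishes as $N\to\infty$.

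Consequently, inserting a factor $\Phi_-(v'R)$ or $\Phi(v'R)$, with $v'>0$ fixed, multiplies $\psi_N(v)$ by $1-o(1)$. Taking $G(z)=\Phi(vz)^N$ in (7) and (8) yields
$$\psi_N(sv)/\psi_N(v)\to\chi(s)\qquad(s\in\Sigma,\ v>0).$$
Multiplying such ratios shows that the limit exists for every $s\in\Gamma$ and does not depend on $v$. This extends $\chi$ to a homomorphism $\Gamma\to(0,\infty)$, which is nondecreasing because each $\psi_N$ is. A monotone additive function on a subgroup of $\mathbb R$ is linear, so $\chi(s)=s^\beta$ with $\beta\ge0$.

Now take $G=1$ and let $s\to0$ in $\Sigma$. If $\beta=0$, then (8) gives $\Phi(0)\ge1$, which is false. Hence $\beta>0$, and (7) then gives $\Phi(0)=0$.

**Step 3: bounds at both ends.** Fix $y_0<y_1$ in $V$, so that $\Phi_-(y_1)>0$. For $y\in V$, apply (7) with $G=1$, first at $s=y_1/y$ and then at $s=y/y_0$:
$$J(y)\,\Phi_-(y_1)\le(y_1/y)^\beta\,\mathbf ER,\qquad J(y_1)\,\Phi(y)\le(y/y_0)^\beta\,\mathbf ER .$$
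Thus, for a constant $C$,
$$J(y)\le Cy^{-\beta},\qquad\Phi(y)\le Cy^\beta . \tag{9}$$
These bounds extend to all $y>0$. For $J$, move up to the nearest point of $V$. For $\Phi$, move down to the nearest point of $V$, noting that $\Phi(y)=0$ if there is none.

**Step 4: a limiting measure.** For $s\in\Sigma$, define a measure $m_s$ on $(0,\infty)$ by
$$\int f\,dm_s=s^{-\beta}\,\mathbf E[R\,f(sR)].$$
By (9), $m_s[y,\infty)\le Cy^{-\beta}$. Helly's theorem gives a sequence $s\to0$ in $\Sigma$ along which $m_s$ converges vaguely to a measure $m$ obeying the same bound. All limits in $s$ below follow this sequence.

Call a measurable $f\ge0$ *tame* if $f(z)\le C'\min(1,z^{2\beta})$ for some $C'$. By (9), members of $\mathcal G$ with at least two factors are tame. Summing over dyadic intervals gives, uniformly in $s$,
$$\int_{(0,\epsilon)}f\,dm_s=O(\epsilon^\beta),\qquad\int_{(K,\infty)}f\,dm_s=O(K^{-\beta}) \tag{10}$$
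for tame $f$. Hence $\int f\,dm_s\to\int f\,dm<\infty$ whenever $f$ is tame and continuous $m$-almost everywhere.

We also need a uniqueness property:

> (U) If two measures on $(0,\infty)$ give the same finite integral to every $G\in\mathcal G$ with at least two factors, then they are equal.

To prove it, multiply both measures by $\Phi(vz)^2$. The resulting finite measures agree on $\mathcal G$, which contains 1 and is closed under products. The class $\mathcal G$ generates the Borel sets, because the sets $\{z:\Phi(v'z)\ge\frac12\}$, $v'>0$, are all the half-lines $[y,\infty)$ with $y>0$. By the functional monotone class theorem, the two finite measures are equal. Letting $v\to\infty$ proves (U).

**Step 5: $m$ satisfies (4).** Let $\gamma\in\Sigma$, and let $G\in\mathcal G$ have at least two factors. Apply (7) and (8) at the ratio $\gamma$ to the function $G(s\,\cdot)$, and multiply by $s^{-\beta}$:
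$$\int G(\gamma z)\,\Phi_-(\gamma z/s)\,m_s(dz)\le\gamma^\beta\int G\,dm_s,$$
$$\int G(\gamma z)\,m_s(dz)\ge\gamma^\beta\int G(z)\,\Phi_-\big(z/(\gamma s)\big)\,m_s(dz).$$
As $s\to0$, both factors $\Phi_-$ tend to 1 uniformly on each $[\epsilon,\infty)$. Together with (10), this gives
$$\int G(\gamma z)\,m(dz)=\gamma^\beta\int G\,dm, \tag{11}$$
provided that $G$ and $G(\gamma\,\cdot)$ are continuous $m$-almost everywhere.

Any $G$ has countably many jumps, and $m$ has countably many atoms. The dilate $G(v\,\cdot)$ therefore meets this proviso for all but countably many $v$. Let $v\downarrow1$ through such values. Right-continuity and dominated convergence give (11) for $G$ itself. By (U), identity (4) holds for all ratios in $\Sigma$, and hence for all ratios in $\Gamma$.

**Step 6: identification of the law.** Let $G\in\mathcal G$ have at least one factor, so that $G\Phi$ and $G\Phi_-$ are tame. Dividing (7) and (8) by $s^\beta$ gives
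$$\int G\Phi_-\,dm_s\le\mathbf E[RG(R)]\le\int G\Phi\,dm_s+o(1). \tag{12}$$
The nontrivial group $\Gamma$ is either dense in $(0,\infty)$ or equal to $\lambda^{\mathbb Z}$ for some $\lambda>1$.

Suppose that $\Gamma$ is dense. Then (4) and the monotonicity of $m[y,\infty)$ give $m(dz)=\kappa z^{-\beta-1}dz$. This measure has no atoms, so (12) yields $\mathbf E[RG(R)]=\int G\Phi\,dm$. The left side is positive, so $\kappa>0$. By (U),
$$z\,d\Phi(z)=\kappa z^{-\beta-1}\Phi(z)\,dz .$$
The solution with $\Phi(\infty)=1$ is $\Phi(z)=\exp(-\kappa z^{-\alpha}/\alpha)$, where $\alpha=\beta+1$. This is case a) of Definition 1.

Suppose that $\Gamma=\lambda^{\mathbb Z}$, and fix $z_0\in V$. The law of $R$ and all the measures $m_s$ are carried by the discrete set $z_0\lambda^{\mathbb Z}$. Their point masses converge to those of $m$, so by (10) the integrals of all tame functions converge. By (4), $m$ has mass $\kappa z_k^{-\beta}$ at $z_k=z_0\lambda^k$. The limit of (12) is (2), whose upper bound forces $\kappa>0$. This is case b).

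Finally, if $\mathbf ER^{\beta+1}$ were finite, then $y^\beta J(y)\le\mathbf E[R^{\beta+1};R\ge y]\to0$ as $y\to\infty$. This would give $m=0$, contradicting $\kappa>0$. ∎
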